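# When Can an Invalid Warm-Up Be Trusted? Leverage Thresholds for Adaptive Residual Augmentation in Probit Regression With a Bounded Prior

Claude

*Autonomous unpublished manuscript*

How wrong can a Gibbs sampler become when its tuning parameters follow the current draw? The residual augmentation algorithm of Xu, Meng, and Yu for probit regression learns its working slopes in this way, during a warm-up that does not preserve the posterior. The evidence that this is harmless has been empirical. We locate the thresholds at which it can fail. We assume a fixed number of coefficients, exact conditional draws, and a uniform prior on a bounded convex set, with linear predictors bounded on that set and at the maximum likelihood estimate. For $n$ observations with largest leverage $h$, the stationary law of the warm-up is within $O(h\sqrt n)$ of the posterior in total variation, and its slopes have average bias $O(h)$. Neither of the resulting conditions, $h\sqrt n\to0$ for the draws and $h\to0$ for the slopes, can be weakened. The counterexample is a correctly specified regression with an intercept and one three-valued covariate. Its posterior is asymptotically normal, yet the warm-up settles of order $h\sqrt n$ posterior standard deviations away. With a fixed number of high-leverage observations, the warm-up is inconsistent for the intercept.

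**Key Words:** Adaptive MCMC; Data augmentation; Detailed balance; Entropy production; Leverage.

## 1. ADAPTIVE RESIDUAL AUGMENTATION: A QUESTION OF TRUST

### 1.1 SLOPES THAT FOLLOW THE CHAIN

In probit regression we observe $Y_{\mathrm{obs},i}=\operatorname{sign}(Y_{\mathrm{mis},i})$, where the $Y_{\mathrm{mis},i}\sim N(X_i\theta,1)$ are independent, $i=1,\dots,n$, and $\theta\in\mathbb R^p$. The sampler of Albert and Chib (1993) updates $\theta$ with $Y_{\mathrm{mis}}$ held fixed. Building on Yu and Meng (2011), Xu, Meng, and Yu (2013), henceforth XMY, hold fixed the residuals $Y_{\mathrm{mis},i}-b_iX_i\theta$ instead. Any constant slopes $b_i$ give a valid sampler. XMY aim for the local regression slopes

$$b_i(\theta)=G(Y_{\mathrm{obs},i}X_i\theta),\qquad G=1+M'\in(0,1),\qquad M=\phi/\Phi,\tag{1.1}$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function.

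Because (1.1) involves $\theta$, their algorithm opens with an *adaptive stage*, which recomputes the slopes at every draw. A summary of these slopes is then frozen for the sampling stage. The adaptive stage is a time-homogeneous Markov chain, but its stationary law $\mu$ need not be the posterior $\pi$.

XMY report that both of their reviewers asked why slopes learned from such a chain should be believed. Their Section 3.5 replies with quantile plots comparing $\mu$ with $\pi$, and with a Monte Carlo estimate of

$$\mathcal B=\frac1n\sum_{i=1}^n\big|E_\mu b_i(\theta)-E_\pi b_i(\theta)\big|.\tag{1.2}$$

For a dataset with $n=55$, the two laws differ mainly in the tails and $\mathcal B\approx0.003$. We ask how far these two findings extend.

### 1.2 WHAT IS KNOWN ABOUT INVALID ADAPTATION

Tuning a valid kernel by the current state can change its invariant law (Roberts and Rosenthal 2007; Andrieu and Thoms 2008). Adaptation can even make a Gibbs sampler transient (Łatuszyński, Roberts, and Rosenthal 2013). Those examples use specially constructed rules, and they do not quantify the error of (1.1).

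Large-sample analyses of data augmentation, such as Johndrow et al. (2019) and Ascolani and Zanella (2024), treat kernels with the correct invariant law. Papaspiliopoulos, Roberts, and Sköld (2007, Example 3.5) observed that truncation constraints can shrink a noncentered step to order $1/n$. The same effect is central here.

Perturbation theory bounds the bias by roughly the one-step error times the relaxation time (Mitrophanov 2005; Rudolf and Schweizer 2018). Let

$$h=\max_iX_i(X^\top X)^{-1}X_i^\top$$

be the largest leverage. We show below that the one-step error is $O(h)$ and the relaxation time is $O(n)$. Their product says nothing, because $nh\ge p$ for every design. We know of no earlier nontrivial upper or lower bound on the bias of the adaptive stage.

Section 2 improves $nh$ to $h\sqrt n$ for bounded priors. Section 3 shows that the resulting thresholds are sharp. Section 4 lists the limits of the results, and the Appendices contain the proofs.

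## 2. A GUARANTEE IN TERMS OF LEVERAGE

### 2.1 THE CHAIN AND THE BOUND

We work under the following condition.

**Condition B.** The design has rank $p$, and the likelihood has a maximizer $\hat\theta\in\mathbb R^p$. The prior is uniform on a compact convex set $\Theta$ with nonempty interior. Finally, $|X_i\theta|\le\kappa$ for all $i$ and all $\theta\in\Theta\cup\{\hat\theta\}$.

Put $a_i=Y_{\mathrm{obs},i}X_i^\top$ and $z_i=a_i^\top\theta$, so that $\pi(\theta)\propto\prod_i\Phi(z_i)$ on $\Theta$. One iteration $\theta\to\theta'$ of the adaptive stage has two steps.

1. Set $b_i=G(z_i)$, and draw independent $W_i\sim N(z_i,1)$ truncated to $(0,\infty)$.
2. With $y_i(\xi)=W_i+b_ia_i^\top(\xi-\theta)$, draw $\theta'$ from the density on $\Theta$ proportional to
$$\prod_i1\{y_i(\xi)>0\}\,\phi\big(y_i(\xi)-a_i^\top\xi\big).\tag{2.1}$$

These are Steps 1–4 of XMY (Section 3.3), with the truncated normal drawn exactly and their flat prior restricted to $\Theta$.

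Call the kernel $K$. With probability bounded below in $\theta$, every $W_i$ lies in $[2\kappa+1,2\kappa+2]$, and then (2.1) is bounded below on $\Theta$. By Doeblin's condition, $K$ converges from every starting point to a unique law $\mu$, and $\rho=d\mu/d\pi$ is bounded away from zero.

**Theorem 1.** *Under Condition B there is a constant $C$, depending only on $p$ and $\kappa$, such that*

$$\|\mu-\pi\|_{\mathrm{TV}}\le Ch\sqrt n\qquad\text{and}\qquad\mathcal B\le Ch.\tag{2.2}$$

The responses need not come from the model. For balanced designs, where $h=O(1/n)$, the two errors are $O(n^{-1/2})$ and $O(n^{-1})$. The theorem also supports XMY's view that the slopes can be reliable when the draws are not, because the slopes require only $h\to0$.

### 2.2 NEAR-REVERSIBILITY GAINS A SQUARE ROOT

The proof compares each move with its reversal. Record a move by $(\theta,\theta',s)$, where $s_i=y_i(\theta)\wedge y_i(\theta')$ is the slack in constraint $i$. Given the endpoints, $s$ is a translate of $W$ and ranges over $(0,\infty)^n$. Write $z_i'=a_i^\top\theta'$, and for any slope vector $b$ define

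$$y_i^b(\xi)=s_i+b_i(a_i^\top\xi-z_i\wedge z_i'),\qquad V_b(\xi)=\tfrac12\sum_i\{y_i^b(\xi)-a_i^\top\xi\}^2.$$

Let $\mathcal D_b$ be the part of $\Theta$ on which all $y_i^b$ are positive. If $\theta\sim\pi$, a move with slopes $b$ has density

$$q_b(\theta,\theta',s)\propto\frac{e^{-V_b(\theta)-V_b(\theta')}}{\int_{\mathcal D_b}e^{-V_b(\xi)}\,d\xi},\tag{2.3}$$

with a constant free of $b$. This expression is symmetric in $\theta$ and $\theta'$. The adaptive move has density $q=q_{b(\theta)}$, and its reversal has density $q^*=q_{b(\theta')}$. Hence

$$\sigma=\log(q/q^*)$$

measures the failure of detailed balance.

Accepting a move with probability $1\wedge e^{-\sigma}$ gives a $\pi$-reversible kernel $\bar K$. Appendix A proves that

$$\|\mu-\pi\|_{\mathrm{TV}}\le\frac32\sqrt{\frac{E\sigma^2}{\operatorname{gap}(\bar K)}},\tag{2.4}$$

where the expectation is over a stationary adaptive move and $\operatorname{gap}$ is the spectral gap. It also proves $E\sigma^2\le Ch^2$ and, for small $h$, $\operatorname{gap}(\bar K)\ge c/n$.

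The argument for (2.4) uses the entropy production identity of statistical physics (e.g., Lebowitz and Spohn 1999). It is a discrete-time counterpart of the estimate of Bogachev and Röckner (1995) for invariant measures of diffusions.

## 3. A CORRECTLY SPECIFIED MODEL THAT MISLEADS THE WARM-UP

### 3.1 THREE COVARIATE VALUES SUFFICE

A small leverage is the usual condition for a normal approximation to the posterior. One might therefore hope to remove $\sqrt n$ from (2.2). The following example rules this out.

Take $X_i=(1,x_i)$ and $\theta=(\beta,\gamma)$, with

$$kN\text{ units at }x=0,\qquad N\text{ units at }x=\delta:=\ell m/N,\qquad m\text{ units at }x=1.\tag{3.1}$$

Thus $n=(k+1)N+m$. Simulate the responses from the probit model with $(\beta,\gamma)=(0,1)$. Let $\Theta$ be any fixed product of compact intervals with $(0,1)$ in its interior. Write $I_0=M(0)^2$ for the Fisher information of one observation whose linear predictor is zero.

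**Theorem 2.** *There are integers $k,\ell$ and a constant $c_*>0$, none depending on $\Theta$, with the following property. Let $m,N\to\infty$ in (3.1), with $m^2/n\to\tau\in[0,\infty)$. Then $mh\to1$, and Condition B holds with a fixed $\kappa$ with probability tending to one. In probability over the responses,*

$$m(\beta-\hat\beta)\Rightarrow\begin{cases}N(0,\ \tau/I_0)&\text{under }\pi,\\ N(c_*,\ \tau/I_0)&\text{under }\mu,\end{cases}\qquad\text{and}\qquad m\mathcal B\to G'(0)c_*>0.\tag{3.2}$$

*A normal law with zero variance is a point mass.*

The displacement is of order $h\sqrt n$ posterior standard deviations. So $\|\mu-\pi\|_{\mathrm{TV}}$ stays away from zero when $h\asymp n^{-1/2}$, and it tends to one when $h\sqrt n\to\infty$. Throughout this range, the slope bound in (2.2) is attained up to a constant.

Since $m$ may grow arbitrarily slowly, the error can persist in any sample size.

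**Corollary 1.** *For such $k$, $\ell$, and $\Theta$, there are a fixed $m$ and a fixed $c>0$ such that, for all large $N$, with probability at least $0.99$ over the responses,*

$$\mu(\beta>c)\ge0.99,\qquad\pi(\beta>c)\le0.01,\qquad\mathcal B\ge c/3.$$

The true intercept is zero, and all but a fixed number of units measure it almost directly. The adaptive stage is nevertheless inconsistent for it, however long it runs.

### 3.2 A FAST COORDINATE PUSHES A SLOW ONE

A heuristic account explains the design. The sign constraints limit the steps in $\beta$ to order $1/n$ and the steps in $\gamma$ to order $1/m$. The middle group says almost nothing about $\gamma$. It does, however, tie the two steps together, because a typical step in $\gamma$ moves its predictor by $\delta/m\asymp1/n$.

During one step, the slopes of the last $m$ units change by order $1/m$. Detailed balance fails by that relative amount, which pushes $\beta$ by order $1/(mn)$ per iteration. The posterior pulls back by only order $|\beta-\hat\beta|/n$. The two effects balance at a displacement of order $1/m$.

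This resembles a Brownian motor (Reimann 2002), in which an asymmetry turns nonequilibrium fluctuations into steady motion. Here the asymmetry comes from the unequal group sizes and from $G'(1)\ne G'(-1)$. Appendix B proves that the push is nonzero, and Appendix C proves the balance.

## 4. LIMITATIONS AND OPEN PROBLEMS

The example concerns the adaptive stage only. The sampling stage remains valid with any frozen slopes, and we have not shown that biased slopes make it substantially slower. Our proof takes $k$ and $\ell$ large, so $c_*$ is small, and we make no claim about the effect at moderate sample sizes. Nor have we proved matching lower bounds for $h\ll n^{-1/2}$, where both errors vanish.

Three extensions remain open. The first is the improper flat prior used by XMY, which requires control of rare excursions to large predictors. The second is their implementation of (2.1) by finitely many inner Gibbs cycles. The third is growing $p$.

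The kernel $\bar K$ removes the bias and, under Condition B, rejects only a fraction $O(h)$ of the moves. It requires a ratio of two truncated normal integrals, however, so a cheaper correction would be useful.

## APPENDIX A: PROOF OF THEOREM 1

Positive constants $c,C$ depend only on $p$ and $\kappa$. We may assume that $h$ is below a small constant, since otherwise (2.2) is trivial.

Put $|\Delta|_1=\sum_i|a_i^\top\Delta|$ and $|\Delta|_2^2=\sum_i(a_i^\top\Delta)^2$. The entries of the hat matrix are at most $h$ in absolute value, so

$$\max_i|a_i^\top\Delta|\le h|\Delta|_1,\qquad\text{while}\qquad|\Delta|_1\le\sqrt n\,|\Delta|_2.\tag{A.1}$$

On $\Theta$, the numbers $b_i$, $1-b_i$, and $M(z_i)$ lie in $[c,C]$. Hence $\log\pi$ is $C$-Lipschitz for $|\cdot|_1$ and $c$-strongly concave for $|\cdot|_2$.

### A.1 THE SIZE OF A STEP

Let $w_i=\max_{|\Delta|_1\le1}|a_i^\top\Delta|$. Auerbach's lemma gives a basis of $|\cdot|_1$-unit vectors in which every coordinate of $\Delta$ is bounded by $|\Delta|_1$. It follows that $\sum_iw_i\le p$. Thus each moment of

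$$\Xi=\sum_iw_i(1+W_i)$$

is bounded uniformly in $\theta$.

Consider the cell $\{\Delta:W_i+b_ia_i^\top\Delta>0\text{ for all }i\}$. Let $r$ and $R$ be its inner and outer $|\cdot|_1$-radii about the origin. We claim that, uniformly in $\theta$,

$$\Pr(r<t)\le Ct,\qquad\Pr(R>t)\le Ce^{-ct}.\tag{A.2}$$

The first bound follows by summing $\Pr(W_i<tw_i)\le Ctw_i$.

For the second, the score equation $\sum_iM(a_i^\top\hat\theta)a_i=0$ gives $\sum_i(a_i^\top\Delta)^-\ge c_1|\Delta|_1$. Cover the unit sphere by an $\epsilon$-net of at most $C$ points, where $\epsilon=c_1/(4p)$. For a net point $\Delta_0$, put $e_i=(a_i^\top\Delta_0)^-$ and keep the indices with $e_i\ge2\epsilon w_i$. Their $e_i$ sum to at least $c_1/2$.

If $t\Delta$ is in the cell and $|\Delta-\Delta_0|_1\le\epsilon$, then $W_i>tb_ie_i/2$ for every kept index. Log-concavity of $\Phi$ gives $\Pr(W_i>x)\le e^{-M(z_i)x}$. Independence and a union bound over the net prove (A.2).

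### A.2 COMPARING NEARBY UPDATES

**Lemma 1.** *Let $\mathcal D=\{\xi\in\Theta:a_i^\top(\xi-\theta)>-t_i\text{ for all }i\}$, where $\theta\in\Theta$ and $t_i>0$. Define $\tilde{\mathcal D}$ likewise, with $|\log(\tilde t_i/t_i)|\le\epsilon$. Suppose that, for $|\cdot|_1$, both sets lie within distance $R'$ of $\theta$ and $V$ is $L$-Lipschitz on $\Theta$. Suppose also that $|V-\tilde V|\le\epsilon'$ on both sets. Put $\epsilon''=(p+LR')\epsilon+\epsilon'$.*

*Then $\int_{\mathcal D}e^{-V}$ and $\int_{\tilde{\mathcal D}}e^{-\tilde V}$ agree within a factor $e^{\epsilon''}$, and the normalized densities are within $2\epsilon''$ in total variation.*

*Proof.* Contract either set toward $\theta$ by the factor $e^{-\epsilon}$. The image lies in both sets and retains at least a fraction $e^{-(p+LR')\epsilon}$ of the integral of $e^{-V}$. This proves the first claim. On the contracted copy of $\mathcal D$, the minimum of the two densities therefore integrates to at least $e^{-2\epsilon''}$. ∎

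We apply the lemma twice. First, fix a move and take slope vectors $b,\tilde b\in[c,1]^n$. The set $\mathcal D_b$ has thresholds $t_i=(z_i'-z_i)^-+s_i/b_i$, so it lies within $CR$ of $\theta$. On $\Theta$ we have $|y_i^b(\xi)-a_i^\top\xi|\le W_i+C$. Hence $V_b$ is $C\Xi$-Lipschitz, and $|V_b-V_{\tilde b}|\le C\|b-\tilde b\|_\infty R\Xi$ on both sets. By (2.3),

$$|\log(q_b/q_{\tilde b})|\le C\|b-\tilde b\|_\infty(1+R\Xi).\tag{A.3}$$

Together with (A.1) and (A.2), this gives

$$|\sigma|\le ChR(1+R\Xi),\qquad\sup_\theta E(\sigma^2\mid\theta)\le Ch^2.\tag{A.4}$$

Second, take starting points with $|\theta-\tilde\theta|_1\le\epsilon$, for small $\epsilon$. Their vectors $W$ can be coupled to agree except with probability $C\sum_i|z_i-\tilde z_i|\le C\epsilon$. The two sets of thresholds about $\theta$ are then $W_i/b_i$ and $W_i/\tilde b_i+z_i-\tilde z_i$. On $\{r\ge\sqrt\epsilon\}$, they agree within a factor $1+C\sqrt\epsilon$. The potentials differ by at most $C\epsilon\Xi$. Lemma 1 and (A.2) yield

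$$\|K(\theta,\cdot)-K(\tilde\theta,\cdot)\|_{\mathrm{TV}}\le C\sqrt\epsilon.$$

Let $\bar k(\theta,\theta')=\pi(\theta)^{-1}\int(q\wedge q^*)\,ds$ be the accepted part of $\bar K$. By (A.4), its mass is at least $1-Ch$. So there is a $c_0>0$ such that

$$\int\bar k(\theta,\xi)\wedge\bar k(\tilde\theta,\xi)\,d\xi\ge\tfrac12\qquad\text{whenever }|\theta-\tilde\theta|_1\le c_0.\tag{A.5}$$

We now use a standard conductance bound. Suppose a density is $\alpha$-strongly log-concave on a convex subset of a Euclidean space. Suppose a kernel reversible for it has transition laws within $1/2$ in total variation at any two points within distance $t$. Then its spectral gap is at least a universal constant times $1\wedge\alpha t^2$. This combines Cousins and Vempala (2014), Lovász (1999), and Lawler and Sokal (1988); see also Andrieu et al. (2024).

By (A.1) and (A.5), we may take $t=c_0/\sqrt n$ in the norm $|\cdot|_2$. Thus $\operatorname{gap}(\bar K)\ge c/n$.

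### A.3 ENTROPY PRODUCTION

Let $P=\rho(\theta)q$ be the density of a stationary move, and let $P^*=\rho(\theta')q^*$ be its reversal. Put

$$H^2=\int(\sqrt P-\sqrt{P^*})^2,\qquad\bar\sigma^2=E_P\sigma^2.$$

We have $\log(P/P^*)=\sigma+\log\rho(\theta)-\log\rho(\theta')$. Under $P$, the last difference has an integrable negative part, because $\log(P/P^*)$ does and $\sigma$ is integrable. Since $\theta$ and $\theta'$ have the same law, truncation of $\log\rho$ and monotone convergence show that the difference has mean zero.

The function $\sigma$ changes sign under reversal, so the Cauchy–Schwarz inequality gives

$$H^2\le E_P\log(P/P^*)=E_P\sigma=\tfrac12\int\sigma(P-P^*)\le H\bar\sigma.$$

Hence $H\le\bar\sigma\le Ch$.

Write $f=\sqrt\rho$. On $\{\sigma\ge0\}$,

$$\{f(\theta)-f(\theta')\}\sqrt{q\wedge q^*}=(\sqrt P-\sqrt{P^*})-\sqrt P\,(1-e^{-\sigma/2}).$$

The $L^2$ norm of the right side on this set is at most $3\bar\sigma/2$. By symmetry, with $\mathcal E(\theta)=\int\{f(\theta)-f(\xi)\}^2\bar k(\theta,\xi)\,d\xi$,

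$$\tfrac12E_\pi\mathcal E\le\tfrac94\bar\sigma^2\le Ch^2.\tag{A.6}$$

The left side is the Dirichlet form of $\bar K$ at $f$. Also $\|\mu-\pi\|_{\mathrm{TV}}^2\le1-(E_\pi f)^2=\operatorname{Var}_\pi f$. This proves (2.4) and the first half of (2.2). It also gives

$$E_\pi(f-1)^2\le2\operatorname{Var}_\pi f\le C(1\wedge nh^2).\tag{A.7}$$

### A.4 MOMENTS AND SLOPES

Integrating against the overlap in (A.5) shows that

$$\{f(\theta)-f(\tilde\theta)\}^2\le4\{\mathcal E(\theta)+\mathcal E(\tilde\theta)\}\qquad\text{if }|\theta-\tilde\theta|_1\le c_0.\tag{A.8}$$

**Lemma 2.** *Let $0\le\Lambda\le C$ on $\Theta$, and let $0<\epsilon\le1$. Let $T$ map $\{\Lambda>2\epsilon\}$ injectively into $\Theta$, with Jacobian $J$. Suppose that*

$$\Lambda\circ T=\Lambda-\epsilon,\quad|T\theta-\theta|_1\le c_0,\quad J^{-1}\le1+C\epsilon/\Lambda,\quad\pi\circ T\ge(1+c\Lambda)\pi.$$

*Then $E_\mu\Lambda^2\le C(\epsilon+h^2)$ and $E_\mu\Lambda^4\le C(\epsilon^2+h^2)$.*

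*Proof.* Put $\psi=f\sqrt\pi$ and $\Upsilon=(f-f\circ T)\sqrt{\pi\circ T}$. We have $\pi\circ T\le C\pi$ and $J\ge c$, so (A.6) and (A.8) give $\int\Upsilon^2\le Ch^2$. Moreover,

$$(1+c\Lambda)\psi\le\psi\circ T+\Upsilon.$$

Multiply by $\Lambda^j\psi$ and integrate over $\{\Lambda>2\epsilon\}$. Use $2\psi\,(\psi\circ T)\le J(\psi\circ T)^2+J^{-1}\psi^2$, and change variables in the first term. The terms $E_\mu\Lambda^j$ cancel, leaving

$$E_\mu\Lambda^{j+1}\le C\big\{\epsilon E_\mu\Lambda^{j-1}+\epsilon^j+h(E_\mu\Lambda^{2j})^{1/2}\big\}.$$

Take $j=1$. Then take $j=3$, using $\Lambda^6\le C\Lambda^4$. ∎

Let $\theta^*$ be the mode of $\pi$, and put $\Lambda=|\theta-\theta^*|_2/\sqrt n$. Let $T$ move $\theta$ straight toward $\theta^*$, reducing $\Lambda$ by $\epsilon=c_0/n$. Then $J=(1-\epsilon/\Lambda)^{p-1}$, and strong concavity gives $\log(\pi\circ T/\pi)\ge cn\epsilon(\Lambda-\epsilon)$. Lemma 2 yields

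$$E_\mu\Lambda^2\le C(n^{-1}+h^2),\qquad E_\mu\Lambda^4\le Ch^2.\tag{A.9}$$

The same proof with $f=1$ gives $E_\pi\Lambda^2\le C/n$.

Since $n^{-1}\sum_i|b_i(\theta)-b_i(\theta^*)|\le C\Lambda$, (A.7) and (A.9) imply

$$\mathcal B\le CE_\pi\{\Lambda(f+1)|f-1|\}\le C(n^{-1/2}+h)(1\wedge h\sqrt n)\le Ch.$$

This completes the proof of Theorem 1. ∎

## APPENDIX B: ONE STEP IN THE EXAMPLE

From now on, constants may depend on $k$, $\ell$, $\Theta$, and a bound for $m^2/n$.

A row repeated $j$ times has leverage at most $1/j$. The leverage at $x=1$ is at least $1/\sum_ix_i^2=1/\{m+O(1)\}$. Hence $mh\to1$.

Because $h\to0$, the concave log-likelihood is asymptotically quadratic on $|\cdot|_2$-bounded neighborhoods of the true value. The usual argument gives $|\hat\theta-(0,1)|_2=O_P(1)$ and a normal approximation to $\pi$. The negative Hessian has diagonal entries $nI_0\{1+o_P(1)\}$ and of order $m$, and its off-diagonal entry is $O(m)$. This proves the posterior limit in (3.2).

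By passing to subsequences, we may treat the responses as deterministic, with $\hat\theta\to(0,1)$ and with success proportions tending to $1/2$, $1/2$, and $\Phi(1)$.

### B.1 THE LIMITING MOVE

Put $\omega=G(0)\phi(0)$, $\lambda=\phi(1)/(\omega\ell)$, and $b_\pm=G(\pm1)$. Rescale a step as

$$v=\omega N(\beta'-\beta),\qquad g=\omega N\delta(\gamma'-\gamma).$$

Then $|\theta'-\theta|_1\asymp|v|+|g|$.

Let $E_1,\dots,E_6$ be independent standard exponential variables, and define

$$\mathcal R=\{-E_1<kv<E_2,\ -E_3<v+g<E_4\},\qquad t_+=-\frac{E_5}{\lambda b_+},\qquad t_-=\frac{E_6}{\lambda b_-}.$$

The *limiting move* draws $(v,g)$ from $\mathcal R\cap\{t_+<g<t_-\}$ with density proportional to $e^{\lambda(b_--b_+)g}$. Given the exponentials, let $\bar g$ be the mean of $g$, and let $\nu$ be its density, evaluated at $t_\pm$ from inside. Set

$$\begin{aligned}\zeta_+&=\lambda(\bar g-0\vee g)+b_+^{-1}(0\wedge g-t_+)\,\nu(t_+),\\ \zeta_-&=\lambda(0\wedge g-\bar g)+b_-^{-1}(t_--0\vee g)\,\nu(t_-),\\ \varsigma&=-\frac{\lambda g}{\phi(1)}\big\{G'(1)\zeta_+-G'(-1)\zeta_-\big\}.\end{aligned}\tag{B.1}$$

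**Lemma 3.** *From starting points tending to $(0,1)$, the rescaled step converges in total variation to the limiting move, and $(v,g,m\sigma)\Rightarrow(v,g,\varsigma)$.*

*Proof.* There are six groups of identical vectors $a_i$. In a group of size $n_j$ with predictor $z$, the variable $n_jM(z)\min W_i$ tends to a standard exponential. The group average of $W_i-z$ is $M(z)+o_P(1)$. The first fact gives the six stated constraints.

Up to a constant, the log-density (2.1) equals

$$\sum_i(1-b_i)(W_i-z_i)d_i-\tfrac12\sum_i(1-b_i)^2d_i^2,\qquad d_i=a_i^\top(\xi-\theta).$$

On bounded sets of $(v,g)$, the quadratic part is $O(h)$. The linear terms of successes and failures cancel in the limit at $x=0$ and at $x=\delta$. At $x=1$ they tend to $\lambda(b_--b_+)g$. The rescaled $\Theta$ exhausts the plane, so Scheffé's lemma gives the first claim.

The slopes at $x=0$ and $x=\delta$ change by $O(R/N)$. By (A.3), they contribute $o_P(1/m)$ to $\sigma$. The two slopes at $x=1$ change by

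$$\pm G'(\pm1)\frac{\lambda g}{m\phi(1)}+o_P(1/m).$$

Differentiate (2.3), at fixed $s$, in the common slope of the successes at $x=1$. The derivative of $V_b(\xi)$ is the sum over that group of

$$\{y_i^b(\xi)-a_i^\top\xi\}(a_i^\top\xi-z_i\wedge z_i').$$

It tends to $\lambda(g_\xi-0\wedge g)$, where $g_\xi$ is the rescaled coordinate of $\xi$. The three occurrences of $V_b$ in (2.3) therefore contribute $\lambda(\bar g-0\vee g)$ to the derivative of $\log q_b$.

The group's constraint moves inward at limiting speed $(0\wedge g-t_+)/b_+$, which contributes the second term of $\zeta_+$. These limits are uniform between the old and new slopes, because no edge of $\mathcal R$ is parallel to that constraint. The failures give $\zeta_-$ in the same way. Integrating the derivatives from $b(\theta')$ to $b(\theta)$ proves the second claim. ∎

### B.2 THE PUSH IS NONZERO

In the limiting move, put $u=v+\alpha g$, with $\alpha$ chosen so that $E(ug)=0$.

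**Lemma 4.** *If $k$ is large enough, and then $\ell$ is large enough, $E(u\varsigma)>0$.*

*Proof.* Fix $k$ and let $\lambda\to0$. Then $\alpha\to1/(k^2+1)$.

Condition on the side lengths $A_0=E_1+E_2$ and $A_1=E_3+E_4$. The origin is then uniformly placed in $\mathcal R$. Center $\mathcal R$, and let $(u_1,g_1)$ and $(u_2,g_2)$ be independent uniform points in it. Put $\Gamma=(u_2-u_1)(g_2-g_1)$ and $g_\wedge=g_1\wedge g_2$. Let $S$ be the survival function of $g_1$, and let $t_0$ be its lower endpoint.

The first term of $\zeta_+$ contributes

$$-E\{\Gamma\,(g_1\vee g_2)\}=E(\Gamma g_\wedge)$$

to $\lim\lambda^{-1}E(ug\zeta_+)$, by central symmetry.

For the second term, integrate over $t_+$, whose density is $\lambda b_+e^{\lambda b_+t}$ on $t<0$. The limiting contribution is

$$E\Big\{\Gamma\int_{t_0}^{g_\wedge}(g_\wedge-t)\frac{-S'(t)}{S(t)^2}\,dt\Big\}=E\Big\{\Gamma\Big(t_0-g_\wedge+\int_{t_0}^{g_\wedge}\frac{dt}{S(t)}\Big)\Big\}.$$

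Dominated convergence applies here. Indeed, for a uniform law on a planar convex set, a marginal density times the length of its support is at most two. The exponential tilt changes this bound by at most a factor $e^{\lambda(A_0+A_1)}$.

Since $g_1$ has mean zero, $t_0=-\int_{t_0}^\infty S$. Adding the two contributions gives

$$c_k:=\lim_{\lambda\to0}\frac{E(ug\zeta_+)}\lambda=2E\int_{t_0}^{-t_0}S(t)\big\{\operatorname{Cov}(u_1,g_1\mid g_1>t)-\operatorname{Cov}(u_1,g_1)\big\}\,dt,\tag{B.2}$$

where the covariances are conditional on $A_0$ and $A_1$. Central symmetry gives the same limit for $\zeta_-$.

Now let $k\to\infty$. Write

$$g_1=U_1-U_0/k,\qquad u_1=U_0/k+g_1/(k^2+1),$$

where $U_j$ is uniform on a centered interval of length $A_j$. Take $t=A_1/2-x$ with $0<x<A_1$. For large $k$, the function $E(g_1\mid U_0,g_1>t)$ is linear in $U_0$, with slope $-1/(2k)$. It follows that $S(t)\to x/A_1$, and that

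$$k^2\operatorname{Cov}(u_1,g_1\mid g_1>t)\to\frac{x^2}{12}-\frac{A_0^2}{24},\qquad k^2\operatorname{Cov}(u_1,g_1)\to\frac{A_1^2-A_0^2}{12}.$$

For all $k$ and $t$, that conditional mean is $(1/k)$-Lipschitz in $U_0$. Both rescaled covariances are therefore bounded by $2(A_0+A_1)^2$.

The $A_j$ are independent, with first three moments $2$, $6$, and $24$. Dominated convergence in (B.2) gives

$$k^2c_k\to2E\,\frac{A_0^2A_1-A_1^3}{48}=-\frac12.$$

Fix $k$ with $c_k<0$. By (B.1),

$$\lambda^{-2}E(u\varsigma)\to-c_k\{G'(1)-G'(-1)\}/\phi(1).$$

Finally, $G'(z)=M(z)[\{z+M(z)\}\{z+2M(z)\}-1]$. Thus $G'(1)>0.29$ and $G'(-1)<0.12$, so the limit is positive. ∎

## APPENDIX C: PROOFS OF THEOREM 2 AND COROLLARY 1

Fix $k$ and $\ell$ as in Lemma 4.

### C.1 CONCENTRATION

The mode of $\pi$ is eventually $\hat\theta$. Because $m^2=O(n)$, (A.9) shows that $m(\beta-\hat\beta)$ is bounded in $L^2(\mu)$ and that $E_\mu(\beta-\hat\beta)^4\le Ch^2$.

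Let $\gamma^*(\beta)$ maximize $\pi(\beta,\cdot)$. We have $-\partial_\gamma^2\log\pi\ge cm$ and $|\partial_\beta\partial_\gamma\log\pi|\le Cm$. Hence $|\gamma^*(\beta)-\hat\gamma|\le C|\beta-\hat\beta|$.

Apply Lemma 2 with $\Lambda=|\gamma-\gamma^*(\beta)|$, letting $T$ move $\gamma$ toward $\gamma^*(\beta)$ by $\epsilon=c/m$. Combining the bounds gives, in Euclidean norm,

$$E_\mu\|\theta-\hat\theta\|^4\le Ch^2.\tag{C.1}$$

In particular, Lemma 3 applies to a stationary move. The variables $v$, $g$, and $\sigma$ change sign under reversal, and $H\to0$. The law of $(v,g,\varsigma)$ is therefore symmetric about the origin.

### C.2 THE BALANCE EQUATION

Fix a large $L$, and let $1_L$ indicate that $|v|+|g|\le L$. Choose $\alpha_L$ so that $u_L=v+\alpha_Lg$ satisfies $E(u_Lg1_L)=0$ in the limiting move. Then $\alpha_L\to\alpha$. Below, $o(\cdot)$ refers to $n\to\infty$ followed by $L\to\infty$.

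Put

$$Z=m\{\beta-\hat\beta+\alpha_L\delta(\gamma-\hat\gamma)\}.$$

This differs from $m(\beta-\hat\beta)$ by $o(1)$ in $L^2(\mu)$, and its increment is $Z'-Z=mu_L/(\omega N)$. For a function $F$ with $F'$ smooth and compactly supported, define

$$\Psi=\frac{\omega N}m\{F(Z')-F(Z)\}.$$

Stationarity gives $E_P\Psi=0$. Also, $\Psi$ changes sign under reversal and $|\Psi|\le CR$. Therefore

$$|E_P\Psi(1-1_L)|\le H\{E_P\Psi^2(1-1_L)\}^{1/2}=o(h).$$

Let $Q=\pi\bar k$, which is symmetric. Splitting $q$ into $q\wedge q^*$ and the remainder gives

$$\iint\Psi1_L\,\rho(\theta)Q(\theta,\theta')\,d\theta\,d\theta'+E_P\{\Psi1_L(1-e^{-\sigma^+})\}=o(h).\tag{C.2}$$

*The second term.* By Lemma 3, (A.4), and the symmetry of the limit, $m$ times this term equals

$$E_\mu F'(Z)\,E(u\varsigma^+)+o(1)=\tfrac12E_\mu F'(Z)\,E(u\varsigma)+o(1).\tag{C.3}$$

*The first term.* Let $k_\infty(\Delta)$ be the density of the limiting move, expressed in unscaled increments. It is even. Put

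$$Q_\infty(\theta,\theta')=\sqrt{\pi(\theta)\pi(\theta')}\;k_\infty(\theta'-\theta).$$

Divide a step with $1_L=1$ into a bounded number of equal pieces of $|\cdot|_1$-length at most $c_0$. Since $\Theta$ is convex and $\log\pi$ is Lipschitz, (A.6) and (A.8) give

$$\iint\{f(\theta)-f(\theta')\}^2(Q+Q_\infty)1_L\le C_Lh^2.$$

By antisymmetry of $\Psi$, the factor $\rho(\theta)$ in (C.2) may be replaced by $\{f(\theta)^2-f(\theta')^2\}/2$. The Cauchy–Schwarz inequality then bounds the error in replacing $Q$ by $Q_\infty$ by

$$C_Lh\Big\{\iint\rho(\theta)\,|Q-Q_\infty|\,1_L\Big\}^{1/2}.$$

This is $o(h)$, by Lemma 3, (A.4), and (C.1). So the first term of (C.2) equals

$$E_\mu\int\Psi1_L\sqrt{\frac{\pi(\theta+\Delta)}{\pi(\theta)}}\;k_\infty(\Delta)\,d\Delta+o(h).\tag{C.4}$$

By (C.1), starting points near the boundary of $\Theta$ contribute $O(h^2)$. Elsewhere, Taylor's theorem and (A.1) give

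$$\log\frac{\pi(\theta+\Delta)}{\pi(\theta)}=D_uu_L+D_gg+B(\Delta)+O(h^2),$$

$$\Psi=F'(Z)u_L+\frac m{2\omega N}F''(Z)u_L^2+O(h^2).$$

Here $B$ is even and $O(h)$, and $D_u=(\omega N)^{-1}\partial_\beta\log\pi$. The vector $D=(D_u,D_g)$ satisfies $\|D\|\le C\|\theta-\hat\theta\|$.

Odd functions of $\Delta$ integrate to zero, and so does $u_Lg$. The inner integral in (C.4) is thus

$$\tfrac12E(u_L^21_L)\Big\{F'(Z)D_u+\frac m{\omega N}F''(Z)\Big\}+O(\|D\|^3+h\|D\|+h^2).$$

By (C.1), the remainder has mean $O(h^{3/2})$.

The mean value theorem, (C.1), and the $L^2$ bound on $Z$ give

$$mD_u=-\frac{k+1}\omega I_0Z+o(1)\quad\text{in }L^1(\mu).$$

Also $m^2/(\omega N)\to(k+1)\tau/\omega$. Substituting these facts and (C.3) into (C.2) yields

$$E_\mu\{\tau F''(Z)-I_0(Z-c_*)F'(Z)\}=o(1),\qquad c_*=\frac{\omega\,E(u\varsigma)}{(k+1)I_0\,E(u^2)}.\tag{C.5}$$

Lemma 4 shows that $c_*>0$.

### C.3 CONCLUSION

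The laws of $m(\beta-\hat\beta)$ under $\mu$ are tight. By (C.5), every limit satisfies Stein's equation for $N(c_*,\tau/I_0)$, which for $\tau=0$ forces the point mass at $c_*$. This proves the limit under $\mu$ in (3.2).

For units at $x=0$ or $x=\delta$,

$$m\{b_i(\theta)-b_i(\hat\theta)\}=Y_{\mathrm{obs},i}\,G'(0)\,m(\beta-\hat\beta)+o(1)$$

in $L^1$, under both $\mu$ and $\pi$. Bounded second moments imply that the means of $m(\beta-\hat\beta)$ tend to $c_*$ and $0$, respectively. The remaining units contribute $(m^2/n)\,o(1)$ to $m\mathcal B$. Hence $m\mathcal B\to G'(0)c_*$, where $G'(0)>0.21$. Theorem 2 follows. ∎

For Corollary 1, put $c=c_*/(2m)$. Suppose the conclusion failed for arbitrarily large $m$, each with some $N\ge m^3$. Along that sequence $\tau=0$ and $m\hat\beta\to0$ in probability, which contradicts Theorem 2. The conclusion therefore holds for every sufficiently large fixed $m$ and all $N\ge m^3$. ∎
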